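# A Corrected Galerkin Method Is Minimax Optimal in Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabannes and Bach proposed to estimate the inverse of a data-weighted Laplacian by the Galerkin method, with the error measured in operator norm. We determine the minimax rate for this problem. For $s$-Hölder densities on a known smooth compact domain or manifold of dimension $d\ge3$, it is
$$n^{-(s+1)/(2s+d)}+n^{-4s/(4s+d)}$$
for every $s>0$, with no logarithmic gap. We also settle $d\le 2$ and a scale of stronger operator norms. The optimal estimator uses the eigenfunctions of a pilot operator as test functions, and replaces the inversion of the Galerkin matrix by a truncated series.

## 1 INTRODUCTION

Spectral embeddings are built from the Laplacian $\mathcal L$ of the data distribution. Cabannes and Bach (2024) restrict its energy to $p$ test functions and bound the resulting error on $\mathcal L^{-1}$ in operator norm. Their Theorem 1 is a general bound. Their Theorem 3 states the rate $n^{-d/(2d+2)}$ when the eigenfunctions are polynomials.

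Later work found optimal rates for a fixed eigenvalue or eigenspace, for densities with at least two derivatives on manifolds without boundary (García Trillos et al., 2025; Chaubet and Divol, 2025). The operator norm involves all frequencies at once, and we know of no minimax result for it. Our contributions are as follows.

1. We give a basis-free bound for the Galerkin method applied to positive symmetric operators (Theorem 1). For Lipschitz densities and $d\ge 3$ it yields the rate $(\log n/n)^{2/(d+2)}$.
2. We construct a corrected Galerkin estimator and prove matching upper and lower bounds for every dimension and smoothness, with or without boundary (Theorem 3, our main result). Nothing is assumed about the eigenfunctions. The exponent exceeds $d/(2d+2)$ in every dimension once the density is smooth enough.
3. We show that a correction is needed. The rate stated by Cabannes and Bach cannot hold for their estimator when $d\ge3$, and the uncorrected method never beats $n^{-2/d}$.

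## 2 SETUP

This section fixes the model and the loss.

**Data.** We observe $n$ independent points $x_1,\dots,x_n$ with law $\rho$ on a set $\mathcal X$.

**Goal.** Let $D$ be a linear map from functions to vector-valued functions. Assume that
$$\mathcal E_\rho(f,g)=\mathbb E_{X\sim\rho}[Df(X)\cdot Dg(X)]$$
is the closed form of a self-adjoint operator $\mathcal L_\rho$ on $L^2(\rho)$, with discrete spectrum $0<\lambda_1\le\lambda_2\le\cdots$. We want to estimate $\mathcal L_\rho^{-1}$.

**Running example.** Let $\mathcal X\subset\mathbb R^m$ be a known compact connected smooth manifold of dimension $d$, with smooth and possibly empty boundary. Spheres and closures of smooth bounded domains are examples. Write $dx$ for its volume normalized to one, and $\|\cdot\|_q$ for the norm of $L^q(dx)$. For $s>0$ and $B>1$, let
$$\mathcal P_s=\Big\{\rho:\ \textstyle\int\rho\,dx=1,\ \ \rho\ge 1/B,\ \ \|\rho\|_{C^s}\le B\Big\}.$$
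The Hölder norm dominates the supremum norm and equals one at the constant $1$. For integer $s$, $C^s$ means $C^{s-1,1}$.

Take $Df=(f,\nabla f)$ on $H^1(\mathcal X)$. Then $\mathcal L_\rho=I+\nabla^*\nabla$, with the adjoint in $L^2(\rho)$ and Neumann boundary conditions. The shift by $I$ makes the Laplacian invertible and preserves its eigenfunctions. We write $\mathcal L_1$ and $\mathcal E_1$ when $\rho=1$.

**Loss.** The Green operator $G_\rho$ is defined by $\mathcal E_\rho(G_\rho g,v)=\int gv\,dx$ for all $v\in H^1$. Thus $\mathcal L_\rho^{-1}f=G_\rho(\rho f)$. The estimate of Cabannes and Bach also has the form $f\mapsto\hat G(\rho f)$, with $\hat G$ computed from the data. Their loss, the operator norm on $L^2(\rho)$, is therefore within a factor $B$ of the operator norm $\|\hat G-G_\rho\|$ on $L^2(dx)$.

More generally, for $0\le\alpha<1$ we set
$$\|A\|_{(\alpha)}=\|\mathcal L_1^{\alpha/2}A\,\mathcal L_1^{\alpha/2}\|.$$
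This is the norm from the dual of $H^\alpha$ to $H^\alpha$. The original loss is the case $\alpha=0$.

Constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $(\mathcal X,s,B,\alpha)$ unless stated otherwise.

## 3 GALERKIN METHOD

This section treats the uncorrected method for a general $D$.

### 3.1 Algorithm

Choose linearly independent test functions $\phi_1,\dots,\phi_p$ of finite energy. Let $V$ be their span and let $F:c\mapsto\sum c_i\phi_i$. Form the matrix
$$\hat L_{ij}=\frac1n\sum_{k\le n}D\phi_i(x_k)\cdot D\phi_j(x_k).$$
The Galerkin estimate of $\mathcal L_\rho^{-1}$ is $F\hat L^{-1}F^*$, with the adjoint taken in $L^2(\rho)$.

### 3.2 Statistical Efficiency

Let $(u_k)$ be an $L^2(\rho)$-orthonormal basis of $V$ with $\mathcal E_\rho(u_i,u_k)=\mu_k\delta_{ik}$. Define
$$N_0=\operatorname*{ess\,sup}_x\sum_k\frac{|Du_k(x)|^2}{\mu_k},\qquad N_1=\operatorname*{ess\,sup}_x\sum_k\frac{|Du_k(x)|^2}{\mu_k^2},$$
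$$b_V=\sup_{\|g\|_{L^2(\rho)}\le1}\ \min_{v\in V}\ \|D(\mathcal L_\rho^{-1}g-v)\|^2_{L^2(\rho)}.$$
These depend on the test functions only through $V$.

**Theorem 1.** *Let $\delta\in(0,1)$, $\tau=\log(4p/\delta)$ and $n\ge16N_0\tau$. With probability at least $1-\delta$, the matrix $\hat L$ is invertible and, in operator norm on $L^2(\rho)$,*
$$\Big|\,\|\mathcal L_\rho^{-1}-F\hat L^{-1}F^*\|-b_V\Big|\le2\sqrt{\frac{N_1\tau}{\lambda_1n}}+\frac{8N_0\tau}{\lambda_1n}.$$

The proof is in Appendix A.1. The leading stochastic term involves $\sqrt{N_1}$, in which high frequencies are damped, where Theorem 1 of Cabannes and Bach has a factor $p$ times basis-dependent constants.

The bias must be measured in energy, and not by $L^2$ projection errors as in that theorem. Take $\mathcal L=\operatorname{diag}(1,M)$ and the test vector $(1,M^{-1/2})$. The projection errors are $O(M^{-1/2})$, yet the Galerkin error is at least $1/2$ with infinite data.

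## 4 THE LAPLACIAN EXAMPLE

This section specializes to the running example and states the main result.

**The uncorrected method.** Theorem 1 has the following consequence, proved in Appendix A.3.

**Corollary 2.** *Let $d\ge3$ and $\rho\in\mathcal P_1$. Let $V$ be spanned by the eigenfunctions of $\mathcal L_1$ with eigenvalue at most $(n/\log n)^{2/(d+2)}$. For large $n$, with probability at least $1-1/n$,*
$$\|\mathcal L_\rho^{-1}-F\hat L^{-1}F^*\|\lesssim(\log n/n)^{2/(d+2)}.$$

Further smoothness is of limited use to this method. By Weyl's law, every operator of rank at most $p$ is at distance at least $\lambda_{p+1}^{-1}\asymp p^{-2/d}$ from $\mathcal L_\rho^{-1}$. Since $\hat L$ has rank at most $(d+1)n$, the error is always $\gtrsim n^{-2/d}$.

Theorem 3 of Cabannes and Bach takes $p=n^{1/2}$, which forces an error $\gtrsim n^{-1/d}$, with or without the shift by $I$. Its stated rate therefore fails for the uniform law on a sphere of dimension $d\ge3$.

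**The corrected method.** Set
$$J=\Big\lfloor\frac{\log_2n}{2s+d}\Big\rfloor,\qquad h=2^{-J},\qquad\gamma=\frac d{4s+d},$$
so that $2^{Jd}/n\asymp h^{2s}$. Fix $\eta\in C_c^\infty((1/2,2))$ with $0\le\eta\le1$ and $\sum_{j\ge0}\eta(2^{-j}z)=1$ for $z\ge1$.

> **Algorithm 1: Corrected Galerkin method.** Split the data into four parts of size $\lfloor n/4\rfloor$, numbered $0$ to $3$.
>
> 1. From part $0$, compute the pilot density $a\in\mathcal P_s$ of Lemma 8.
> 2. Let $(\mu_k,\phi_k)$ be the eigenpairs of $\mathcal L_a$, orthonormal in $L^2(a)$. Put
> $$e_k=D\phi_k/\sqrt{\mu_k},\qquad Sc=\sum_kc_k\phi_k/\sqrt{\mu_k},\qquad\Delta_j=\operatorname{diag}\big(\eta(2^{-j}\sqrt{\mu_k})\big).$$
> 3. For $r=1,2,3$, let $I+\hat W_r$ be the average of $(e_i(x)\cdot e_k(x))_{ik}$ over part $r$.
> 4. Put $P=\sum_{j\le J}\Delta_j$ and $\hat T_1=P\hat W_1P$. If $s\ge1$, put $\hat T_2=\hat T_3=0$. Otherwise, summing over nonnegative integers $i,j,l,l'$, put
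> $$\hat T_2=\sum_{(l-J)_+\le\gamma(J-i-j)}\Delta_i\hat W_1\Delta_l\hat W_2\Delta_j,$$
> $$\hat T_3=\sum_{(l-J)_++(l'-J)_+\le\gamma(J-i-j)}\Delta_i\hat W_1\Delta_l\hat W_2\Delta_{l'}\hat W_3\Delta_j.$$
> 5. Return $\hat G=S(I-\hat T_1+\hat T_2-\hat T_3)S^*$, with the adjoint taken in $L^2(dx)$.

Each $I+\hat W_r$ is an empirical Galerkin matrix, and only finitely many of its entries are used. The output is $G_a=SS^*$ plus a correction of finite rank. For rough densities the correction may involve far more than $n$ test functions, so inversion would be impossible. The range of the inner frequencies $l,l'$ shrinks as the outer frequencies $i,j$ grow. This is what keeps the variance under control in operator norm.

**Statistical efficiency.** Write $\kappa=1-\alpha$ and
$$r_n(\alpha)=n^{-\frac{4s}{4s+d}}+\begin{cases}n^{-1/2}&\text{if }d<2\kappa,\\ (\log n/n)^{1/2}&\text{if }d=2\kappa,\\ n^{-\frac{s+\kappa}{2s+d}}&\text{if }d>2\kappa.\end{cases}$$

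**Theorem 3.** *Let $d\ge1$, $s>0$, $B>1$ and $0\le\alpha<1$. For all large $n$, the output $\hat G$ of Algorithm 1 satisfies*
$$c\,r_n(\alpha)^2\le\inf_{\tilde G}\sup_{\rho\in\mathcal P_s}\mathbb E\|\tilde G-G_\rho\|_{(\alpha)}^2\le\sup_{\rho\in\mathcal P_s}\mathbb E\|\hat G-G_\rho\|_{(\alpha)}^2\le C\,r_n(\alpha)^2,$$
*where the infimum is over all estimators.*

The proof is in Appendices A.4 and A.5. The estimator does not depend on $\alpha$. For the original loss, $\alpha=0$, we note three consequences.

- For $s\ge1$, the exponent exceeds $d/(2d+2)$ exactly when $2s>d^2-2d-2$. It tends to $1/2$ as $s\to\infty$.
- At $s=1$, Corollary 2 is optimal up to its logarithm.
- For $d\ge2$, the term $n^{-4s/(4s+d)}$ dominates when $s$ is below the positive root of $4s^2+(3d-4)s=d$, which lies in $(1/3,1/2]$. In this regime, oscillations of $\rho$ that are too fine to detect still change the operator at low frequencies.

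The operator bound also controls eigenpairs, as shown in Appendix A.6.

**Corollary 4.** *Fix $k\ge1$ and $g_0>0$, and let $f_k$ be a normalized $k$-th eigenfunction of $\mathcal L_\rho$. There are estimators with $\mathbb E|\hat\lambda_k-\lambda_k|^2\lesssim r_n(0)^2$ on $\mathcal P_s$, and with $\mathbb E\min_\pm\|\hat f_k\pm f_k\|_2^2\lesssim r_n(0)^2$ whenever $\min_{i\ne k}|\lambda_i-\lambda_k|\ge g_0$. The constants also depend on $k$ and $g_0$.*

## 5 RELATED APPROACHES

### 5.1 Graph Laplacians

García Trillos et al. (2025) obtain the minimax rate $n^{-2/(d+4)}$ for one eigenpair in $H^1$ loss under $C^2$ densities, and show that graph Laplacians nearly attain it. Divol (2026) controls the variance of graph spectra under weak assumptions, and Chen and Li (2026) treat unions of manifolds. These results concern individual eigenpairs. Unlike our estimator, graph methods do not need to know $\mathcal X$.

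### 5.2 Kernel and Galerkin Methods

Pillaud-Vivien and Bach (2023) obtain a rate $n^{-1/4}$ under reproducing kernel assumptions. Kostic et al. (2024) use the energy geometry to learn the resolvent, and bound its error on the unit ball of a reproducing kernel space. Nickl (2022) gives operator-norm rates for a transition operator observed along a trajectory.

In Theorem 1, the expression for the bias is the classical Aubin–Nitsche duality. The sampling condition in terms of $N_0$ follows Cohen et al. (2013).

### 5.3 Plug-in and Debiased Estimators

The closest work is that of Chaubet and Divol (2025). For $s\ge2$ and a known manifold without boundary, they prove the eigenspace rate $n^{-(s+1)/(2s+d)}$ when $d\ge3$. They also prove the eigenvalue rate $n^{-4s/(4s+d)}+n^{-1/2}$, by debiasing a pilot to third order. They list bounded domains as an open question. For our operator, Corollary 4 recovers their $L^2$ eigenfunction rate at simple eigenvalues and extends it to bounded domains. For a single eigenvalue, their rate can be faster than that of Corollary 4.

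Expansions around a pilot go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). The hyperbolic truncation of a cubic term is borrowed from Robins et al. (2008). Those works estimate scalars. The new step here is to couple the truncation to the outer frequencies, so that a whole operator is estimated at no logarithmic cost.

## 6 CONCLUSION

The Galerkin method is nearly optimal in operator norm for Lipschitz densities. With test functions from a pilot, and a truncated series in place of the matrix inverse, it is optimal at every smoothness. Adaptation to unknown $s$ and operators of higher order are left open.

## References

- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Cabannes, V. and Bach, F. (2024). The Galerkin method beats graph-based approaches for spectral algorithms. *AISTATS*; arXiv:2306.00742.
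- Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17.
- Chen, H. and Li, C. (2026). Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892.
- Cohen, A., Davenport, M. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- Davies, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge University Press.
- Divol, V. (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
- García Trillos, N., Li, C. and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
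- Gilbarg, D. and Trudinger, N. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- Kostic, V., Lounici, K., Halconruy, H., Devergne, T. and Pontil, M. (2024). Learning the infinitesimal generator of stochastic diffusion processes. arXiv:2405.12940.
- Mackey, L., Jordan, M., Chen, R., Farrell, B. and Tropp, J. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.
- Nickl, R. (2022). Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008.
- Pillaud-Vivien, L. and Bach, F. (2023). Kernelized diffusion maps. *COLT*.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
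- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

---

**Limitations.** Algorithm 1 uses $\mathcal X$, $s$ and $B$, and assumes that the pilot eigenproblem is solved exactly. We claim no bound on its running time. The constants may grow quickly with $d$.

## A Proofs

### A.1 Proof of Theorem 1

The estimate does not depend on the basis of $V$, so take $\phi_k=u_k/\sqrt{\mu_k}$. Then $\hat L=I+E$ with $\mathbb E[E]=0$. Also $F=UM$, where $U$ is an isometry and $M=\operatorname{diag}(\mu_k^{-1/2})$.

Let $\Pi$ be the orthogonal projector onto $\mathcal L_\rho^{1/2}V$. Then
$$\mathcal L_\rho^{-1}-FF^*=\mathcal L_\rho^{-1/2}(I-\Pi)\mathcal L_\rho^{-1/2},$$
whose norm is $\|(I-\Pi)\mathcal L_\rho^{-1/2}\|^2=b_V$.

Let $Z\succeq0$ be a random $p\times p$ matrix with $\operatorname{tr}Z\le N$ and $\|\mathbb EZ\|\le\sigma$, so that $\|\mathbb EZ^2\|\le N\sigma$. By the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1), with probability at least $1-2pe^{-\tau}$ the average of $n$ copies deviates from $\mathbb EZ$ by at most
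$$\sqrt{2N\sigma\tau/n}+2N\tau/(3n).$$
This is at most $2\sqrt{N\sigma\tau/n}$ when $n\ge16N\tau/\sigma$.

Apply this to $Z=(D\phi_i(X)\cdot D\phi_k(X))_{ik}$ and to $MZM$, noting that $\lambda_1N_1\le N_0$. With probability at least $1-\delta$,
$$\|E\|\le2\sqrt{N_0\tau/n}\le\tfrac12,\qquad\|MEM\|\le2\sqrt{N_1\tau/(\lambda_1n)}.$$
Since $(I+E)^{-1}=I-E+E(I+E)^{-1}E$, we get
$$\|F\hat L^{-1}F^*-FF^*\|\le\|MEM\|+2\|E\|^2/\lambda_1.$$
The triangle inequality concludes. ∎

### A.2 Estimates on the Test Functions

Fix any $a,\rho\in\mathcal P_s$ and use the notation of step 2 of Algorithm 1. The fields $e_k$ are orthonormal in $L^2(a)$. Let $e(x)$ be the matrix with rows $e_k(x)^\top$. Let $\Pi_j$ be the coordinate projector onto $\{k:2^{j-1}\le\sqrt{\mu_k}\le2^{j+1}\}$, so that $\Delta_j=\Pi_j\Delta_j\Pi_j$. Set
$$w=\rho-a,\qquad\omega=\|w\|_\infty,\qquad W=\int w(x)\,e(x)e(x)^\top dx.$$

The map $S$ is an isometry from $\ell^2$ onto $(H^1,\mathcal E_a)$, and $I+W$ is the matrix of $\mathcal E_\rho$ in these coordinates. Hence
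$$G_\rho=S(I+W)^{-1}S^*,\qquad B^{-2}I\preceq I+W\preceq B^2I,\qquad\|W\|\le B\omega.\tag{1}$$
Below, $\|\cdot\|_F$ is the Frobenius norm and $\operatorname{dist}$ is the geodesic distance.

**Lemma 5 (Pointwise bound).** *For $R\ge1$, $\sup_x\sum_{\mu_k\le R^2}|D\phi_k(x)|^2\lesssim R^{d+2}$. Consequently $\sup_x\|\Pi_je(x)\|_F^2\lesssim2^{jd}$ and $\operatorname{rank}\Pi_j\lesssim2^{jd}$.*

*Proof.* The Nash inequality $\|u\|_2^{2+4/d}\lesssim\mathcal E_a(u,u)\|u\|_1^{4/d}$ holds uniformly in $a$. It implies $\|e^{-t\mathcal L_a}\|_{L^2\to L^\infty}\lesssim t^{-d/4}$ (Davies, 1989, Theorem 2.4.6). Let $u$ be a unit vector in the span of $\{\phi_k:\mu_k\le R^2\}$. Taking $t=R^{-2}$ gives
$$\|u\|_\infty\lesssim R^{d/2},\qquad\|\mathcal L_au\|_\infty\lesssim R^{2+d/2}.$$

We use the interior Schauder estimate (Gilbarg and Trudinger, 2001, Theorem 8.32 and Corollary 8.36). If $A$ is uniformly elliptic and Hölder, a weak solution of $\operatorname{div}(A\nabla u)=f$ in the unit ball is $C^1$ in the ball of radius $1/2$, with gradient at most $C(\|u\|_\infty+\|f\|_\infty)$.

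Apply this, after rescaling, on coordinate balls of radius $c/R$. Near $\partial\mathcal X$, use boundary normal coordinates and reflect $u$ evenly. The mixed normal–tangential coefficients vanish in these coordinates, so the reflected equation still has Hölder coefficients. We obtain
$$\|\nabla u\|_\infty\lesssim R\|u\|_\infty+R^{-1}\|\mathcal L_au\|_\infty\lesssim R^{1+d/2}.$$
Maximizing each coordinate of $Du(x)$ over $u$ proves the first claim, and hence the second. Integrating the second against $a$ gives the third. ∎

The next proof uses the wave equation method of Cheeger et al. (1982).

**Lemma 6 (Localization).** *For all $l\ge0$, $\sup_x\int\|e(y)^\top\Delta_le(x)\|_F\,dy\lesssim1$.*

*Proof.* First, $\cos(t\sqrt{\mathcal L_a})$ enlarges supports by at most $|t|$. Indeed, let $u(t)=\cos(t\sqrt{\mathcal L_a})u_0$, and let $\varphi$ be Lipschitz with $|\nabla\varphi|\le\xi$. If $u_0$ is a finite sum of eigenfunctions, the energy $E(t)=\int ae^\varphi(|\partial_tu|^2+|Du|^2)$ satisfies
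$$|E'|=2\Big|\int ae^\varphi\,\partial_tu\,\nabla u\cdot\nabla\varphi\Big|\le\xi E.$$
By density, $E(t)\le e^{\xi|t|}E(0)$ for all $u_0\in H^1$. Taking $\varphi=\xi\operatorname{dist}(\cdot,\operatorname{supp}u_0)$ and $\xi\to\infty$ proves the claim.

Let $R=2^l$ and $z_k=\sqrt{\mu_k}/R$. The function $\Psi(z)=\eta(|z|)/z^2$ is even and Schwartz. A smooth dyadic partition of its Fourier transform gives $\Psi=\sum_{b\ge0}\Psi_b$. Each $\Psi_b$ is even, has Fourier support in $[-2^b,2^b]$, and satisfies $|\Psi_b(z)|\le C_A2^{-bA}(1+|z|)^{-A}$ for every $A$. Then $e(y)^\top\Delta_le(x)=\sum_bK_b(y,x)$, where
$$K_b(y,x)=\sum_kz_k^2\Psi_b(z_k)e_k(y)e_k(x)^\top=R^{-2}D_yD_x^\top\sum_k\Psi_b(z_k)\phi_k(y)\phi_k(x).$$
These series converge uniformly by Lemma 5.

The last sum is the kernel of $\Psi_b(\sqrt{\mathcal L_a}/R)$. By Fourier inversion and the first paragraph, $K_b$ vanishes where $\operatorname{dist}(x,y)>2^b/R$. Orthonormality and Lemma 5 give, for large $A$,
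$$\int\|K_b(y,x)\|_F^2\,a(y)\,dy=\sum_kz_k^4\Psi_b(z_k)^2|e_k(x)|^2\lesssim4^{-bA}R^d.$$
Cauchy–Schwarz on the ball of radius $2^b/R$ gives $\int\|K_b(y,x)\|_Fdy\lesssim2^{b(d/2-A)}$, which is summable in $b$. ∎

**Lemma 7 (Blocks of $W$).**

*(i) For $2<q<\infty$, $\|W\Pi_j\|\lesssim2^{jd/q}\|w\|_q$.*

*(ii) If $s<1$, then $\|\Pi_iW\Pi_l\|\lesssim2^{-ls}+\omega2^{i-l}$.*

*Proof.* (i) Let $c$ be a unit vector in the range of $\Pi_j$ and let $U=\sum c_ke_k$. Then $\|U\|_2\lesssim1$, and $\|U\|_\infty\lesssim2^{jd/2}$ by Lemma 5. The inequalities of Bessel and Hölder give
$$\|Wc\|\lesssim\|wU\|_2\le\|w\|_q\|U\|_2^{1-2/q}\|U\|_\infty^{2/q}.$$

(ii) The function $b=w/a$ has $s$-Hölder constant $K\lesssim1$. Put
$$\bar b(x)=\inf_y\{b(y)+K2^{l(1-s)}\operatorname{dist}(x,y)\}.$$
Then $\|\bar b\|_\infty\lesssim\omega$, $\|b-\bar b\|_\infty\lesssim2^{-ls}$ and $\|\nabla\bar b\|_\infty\lesssim2^{l(1-s)}$.

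Let $u=Sc$ and $v=Sc'$, for unit vectors $c,c'$ in the ranges of $\Pi_i,\Pi_l$. Since $\bar b\,Du\cdot Dv=Du\cdot D(\bar bv)-v\nabla u\cdot\nabla\bar b$, we have
$$c^\top Wc'=\int a(b-\bar b)\,Du\cdot Dv+\int a\,\bar b\,v\,\mathcal L_au-\int a\,v\,\nabla u\cdot\nabla\bar b.$$
Conclude with $\|Du\|_2+\|Dv\|_2\lesssim1$, $\|\mathcal L_au\|_2\lesssim2^i$ and $\|v\|_2\lesssim2^{-l}$. ∎

### A.3 Proof of Corollary 2

Let $R=(n/\log n)^{1/(d+2)}$. As $\rho$ is Lipschitz, $\mathcal L_\rho$ and $\mathcal L_1$ have the same domain, and
$$\mathcal L_1u=\mathcal L_\rho u+\nabla\log\rho\cdot\nabla u.$$
Hence $\|\mathcal L_1u\|_2\lesssim\|\mathcal L_\rho u\|_2$. Truncating the expansion of $u$ in the eigenbasis of $\mathcal L_1$ gives $b_V\lesssim R^{-2}$.

Let $\Pi_V$ be the projector onto $V$ in $L^2(\rho)$. For $u\in V$ we have $\mathcal L_1u\in V$ and $\mathcal E_\rho(u,u)\le\|\Pi_V\mathcal L_\rho u\|_{L^2(\rho)}^2$. Applying $\Pi_V$ to the last display gives $\|\mathcal L_1u\|_2\lesssim\|\Pi_V\mathcal L_\rho u\|_{L^2(\rho)}$.

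A coordinate $D_i$ of $D$ contributes to the sums defining $N_0$ and $N_1$ the amounts
$$\sup_{u\in V}\frac{|D_iu(x)|^2}{\mathcal E_\rho(u,u)}\qquad\text{and}\qquad\sup_{u\in V}\frac{|D_iu(x)|^2}{\|\Pi_V\mathcal L_\rho u\|^2_{L^2(\rho)}}.$$
Both are at most a constant times their values at $\rho=1$. Lemma 5 with $a=1$ gives $p,N_0\lesssim R^d$ and $N_1\lesssim R^{d-2}$. With $\delta=1/n$, each term in Theorem 1 is $\lesssim R^{-2}$. ∎

### A.4 Proof of Theorem 3: Upper Bound

Write $r_n=r_n(\alpha)$ and
$$\nu^2=\frac1n\sum_{j=0}^J2^{j(d-2\kappa)}.$$
Since $h^{2s(1+\gamma)}\asymp n^{-4s/(4s+d)}$, we have
$$r_n\asymp\nu+h^{2s(1+\gamma)},\qquad n^{-1/2}+h^{s+\kappa}\lesssim\nu\lesssim\sqrt J\,h^s.\tag{2}$$
Let $\mathcal N\subset\mathcal P_s$ be a finite $1/n$-net for the supremum norm. We first construct the pilot.

**Lemma 8 (Pilot).** *There is an estimator $a$ with values in $\mathcal N$ such that, uniformly over $\rho\in\mathcal P_s$,*
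$$\mathbb E\|w\|_q^4\le C_qh^{4s}\ \text{ for all }q<\infty,\qquad\mathbb P(\omega>CJ^2h^s)\lesssim n^{-15}.$$

*Proof.* Cover $\mathcal X$ by finitely many smoothly embedded copies of $[0,1]^d$. In each, project the empirical measure onto piecewise polynomials of degree less than $\lceil s\rceil$ on the grid of mesh $h$, and divide by the volume density. Define $\tilde\rho(x)$ using the first chart that contains $x$.

Then $\tilde\rho(x)$ has bias $O(h^s)$. It is an average of independent variables whose size and variance are $O(h^{-d})$. By Bernstein's inequality, for small $c$ the function $U=c|\tilde\rho-\rho|/h^s$ satisfies $\mathbb EY\lesssim1$, where $Y=\int e^Udx\ge1$. For integers $q$ we have $\int(U-\log Y)_+^q\le q!$, and so $\|U\|_q\le q+\log Y$.

Let $a$ be a point of $\mathcal N$ nearest to $\tilde\rho$ in the norm $\sup_{q\in\mathbb N,\,q\ge1}\|\cdot\|_q/q$. Then
$$\|w\|_q\lesssim q(1+\log Y)h^s\quad\text{for all integers }q\ge1,$$
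which gives the moment bound.

With $s'=\min(s,1)$, we have $|w|\ge\omega-C/n$ on a ball of radius $n^{-1/s'}$. Hence $\omega\lesssim n^{-1}+n^{d/(s'q)}\|w\|_q$. Take $q=\lceil\log n\rceil$ and use $\mathbb P(Y>n^{15})\lesssim n^{-15}$. ∎

From now on $\mathbb E_a$ denotes expectation given the pilot. Note that $\mathbb E_a\hat W_r=W$ entrywise. Put $\Theta=\operatorname{diag}(\mu_k^{-\kappa/2})$. Interpolating between $\|Sc\|_2^2\lesssim\sum c_k^2/\mu_k$ and $\|\mathcal L_1^{1/2}Sc\|_2^2\lesssim\sum c_k^2$ gives $\|\mathcal L_1^{\alpha/2}Sc\|_2\lesssim\|\Theta c\|$. By (1),
$$\|\hat G-G_\rho\|_{(\alpha)}\lesssim\big\|\Theta\big(I-\hat T_1+\hat T_2-\hat T_3-(I+W)^{-1}\big)\Theta\big\|.\tag{3}$$

Fix a multiple $q\ge8$ of $4$ such that $q>d/\kappa$ and $n^{1/q}\nu\lesssim1$. This is possible by (2). Lemma 7(i) gives
$$\|W\Theta\|\lesssim\sum_j2^{-\kappa j}2^{jd/q}\|w\|_q\lesssim\|w\|_q.\tag{4}$$

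**Lemma 9 (Linear term).** $\mathbb E\|\Theta(\hat T_1-W)\Theta\|^2\lesssim\nu^2$.

*Proof.* The matrices $P$ and $\Theta$ commute, and $0\preceq P\preceq I$. So (4) gives
$$\|\Theta(W-PWP)\Theta\|\le2\|\Theta(I-P)\|\,\|W\Theta\|\lesssim h^\kappa\|w\|_q.$$
The root mean square of this term is $\lesssim h^{s+\kappa}\lesssim\nu$.

The remaining term $\Theta P(\hat W_1-W)P\Theta$ is a centered average of copies of $Z=\Theta Pe(X)e(X)^\top P\Theta\succeq0$. Lemma 5 gives $\operatorname{tr}Z\lesssim n\nu^2$, and (1) gives $\mathbb E_aZ\preceq B^2\Theta^2$. Thus $\mathbb E_aZ^2\preceq Cn\nu^2\Theta^2$.

The matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4) states that independent centered symmetric matrices satisfy, in the Schatten norm $S_q$,
$$\Big(\mathbb E\Big\|\sum Y_i\Big\|_{S_q}^q\Big)^{1/q}\le C_q\Big\|\Big(\sum\mathbb EY_i^2\Big)^{1/2}\Big\|_{S_q}+C_q\Big(\sum\mathbb E\|Y_i\|_{S_q}^q\Big)^{1/q}.$$
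Here the right side is $\lesssim\nu\|\Theta\|_{S_q}+n^{1/q}\nu^2$. This is $\lesssim\nu$, because $\|\Theta\|_{S_q}^q\lesssim\sum_j2^{j(d-q\kappa)}\lesssim1$. ∎

We next bound the fluctuation of one summand of $\hat T_2$ or $\hat T_3$. Put $\beta_l=\omega^2+2^{ld}/n$.

**Lemma 10 (Variance of products).** *Let $A=\Delta_i\hat W_1\Delta_l\hat W_2\Delta_j$ and $A'=\Delta_i\hat W_1\Delta_l\hat W_2\Delta_{l'}\hat W_3\Delta_j$. Then*
$$\mathbb E_a\|A-\mathbb E_aA\|_F^2\lesssim\frac{2^{(i+j)d}}n\beta_l,\qquad\mathbb E_a\|A'-\mathbb E_aA'\|_F^2\lesssim\frac{2^{(i+j)d}}n\beta_l\beta_{l'}.$$

*Proof.* Let $\Xi_r=\hat W_r-W$. For a fixed matrix $M$ with finitely many nonzero entries, Lemma 5 and (1) give
$$\mathbb E_a\|\Delta_l\Xi_rM\|_F^2\lesssim\frac1n\mathbb E_a\big[\|\Delta_le(X)\|_F^2\,\|e(X)^\top M\|_F^2\big]\lesssim\frac{2^{ld}}n\|M\|_F^2.$$
With $\hat W_r$ or $W$ in place of $\Xi_r$, the bound becomes $\beta_l\|M\|_F^2$.

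Suppressing the factors $\Delta$, we have
$$A-\mathbb E_aA=\Xi_1\hat W_2+W\Xi_2,\qquad A'-\mathbb E_aA'=\Xi_1\hat W_2\hat W_3+W\hat W_2\Xi_3+W\Xi_2W.$$
For a product that starts with $\Xi$, apply the above bounds one factor at a time, using independence, and finish with $\|\Delta_j\|_F^2\lesssim2^{jd}$. For a product that ends with $\Xi$, transpose first.

Only $W\Xi_2W$ remains. By Lemmas 5 and 6, for every $x$,
$$\|\Delta_iW\Delta_le(x)\|_F\le\int|w(y)|\,\|\Delta_ie(y)\|_F\,\|e(y)^\top\Delta_le(x)\|_F\,dy\lesssim\omega2^{id/2}.$$
The second moment of this product is therefore at most
$$\frac Cn\,\mathbb E_a\big[\|\Delta_iW\Delta_le(X)\|_F^2\,\|\Delta_jW\Delta_{l'}e(X)\|_F^2\big]\lesssim\frac{2^{(i+j)d}}n\omega^4.\qquad∎$$

**Lemma 11 (Nonlinear terms).** *If $s<1$ and $\omega\le CJ^2h^s$, then $\mathbb E_a\|\Theta(\hat T_k-W^k)\Theta\|^2\lesssim r_n^2$ for $k=2,3$.*

*Proof.* Expand $\Theta W^k\Theta=\sum_{i,j}\Theta\Delta_iW^k\Delta_j\Theta$ and write $t=i+j$. The two factors $\Theta$ give the block $(i,j)$ a weight $\lesssim2^{-\kappa t}$. We add root mean square errors over blocks, by Minkowski's inequality.

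Blocks with $t>J$ are absent from $\hat T_k$. Together they contribute at most a constant times
$$\sum_{t>J}(t+1)2^{-\kappa t}\omega^2\lesssim J^5h^{\kappa+2s}\lesssim r_n.$$

For $t\le J$, insert $I=\sum_l\Delta_l$ between the factors $W$. The summands of $\hat T_k$ are unbiased for the terms they retain. Set
$$y=\gamma(J-t),\qquad L=J+y,\qquad\epsilon_t=2^{-\kappa t-2sL},\qquad\epsilon_t'=J^4h^{2s}4^{ts}\epsilon_t.$$
The choice of $\gamma$ gives $(t+L)d/2+2sL=(2s+d)J$. Therefore
$$2^{-\kappa t}\,2^{(t+L)d/2}/n\asymp\epsilon_t.\tag{5}$$

*Quadratic bias.* The omitted levels are $l>L$. For these, Lemma 7(ii) and $i\le t\le l$ give $\|\Pi_iW\Pi_l\|\lesssim2^{-ls}(1+\omega2^{ts})$. The same holds with $j$ in place of $i$. Summing over $l>L$, the weighted bias is $\lesssim\epsilon_t+\epsilon'_t$.

*Quadratic fluctuation.* By Lemma 10 and (5), it is at most a constant times
$$2^{-\kappa t}\frac{2^{td/2}}{\sqrt n}\sum_{l\le L}\Big(\omega+\frac{2^{ld/2}}{\sqrt n}\Big)\lesssim J\omega\nu+\epsilon_t.$$

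*Cubic bias.* For $i\le J$, (1) and Lemma 7(ii) give $\|\Pi_iW\Pi_l\|\lesssim J^2h^s2^{-s(l-J)_+}$. Bound the middle factor by $B\omega$. A term with $(l-J)_++(l'-J)_+=u$ then has norm $\lesssim J^6h^{3s}2^{-su}$. There are $O(J+u)$ such terms for each integer $u>y$. Since $y\le\gamma J$ and $\gamma<1$, the weighted bias is at most a constant times
$$2^{-\kappa t}J^7h^{3s}2^{-sy}=J^72^{-s(J-y)}\epsilon_t\le J^7h^{s(1-\gamma)}\epsilon_t\lesssim\epsilon_t.$$

*Cubic fluctuation.* We have $\beta_l\lesssim J^4h^{2s}2^{(l-J)_+d}$, and $O(J^2)$ pairs $(l,l')$ are retained. By Lemma 10, the relation $h^s\asymp2^{Jd/2}/\sqrt n$ and (5), the fluctuation is at most a constant times
$$J^6\,2^{-\kappa t}\frac{2^{td/2}}{\sqrt n}h^{2s}2^{yd/2}\asymp J^6h^s\epsilon_t\lesssim\epsilon_t.$$

*Summation.* Both $\epsilon_t$ and $\epsilon'_t$ are geometric sequences in $t$. At $t=0$ they are $\lesssim h^{2s(1+\gamma)}\lesssim r_n$. At $t=J$ they are $\lesssim J^4h^{\kappa+2s}\lesssim r_n2^{-Js/2}$. Hence both are $\lesssim r_n2^{-ts/2}$ for $0\le t\le J$. The total is at most a constant times
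$$\sum_{t\le J}(t+1)\big(r_n2^{-ts/2}+J\omega\nu\big)\lesssim r_n+J^5h^s\nu\lesssim r_n.\qquad∎$$

*Proof of the upper bound.* Suppose $s\ge1$. Use $(I+W)^{-1}=I-W+W(I+W)^{-1}W$ in (3). By (1) and (4), the last term contributes $\lesssim\|w\|_q^2$. Its root mean square is $\lesssim h^{2s}\le h^{s+\kappa}$. Lemma 9 handles the rest.

Suppose $s<1$. Use
$$(I+W)^{-1}=I-W+W^2-W^3+W^2(I+W)^{-1}W^2.$$
On the event $\omega\le CJ^2h^s$, the last term has norm $\lesssim J^8h^{4s}\lesssim h^{2s(1+\gamma)}$. Lemmas 9 and 11 handle the other terms.

It remains to treat the complementary event. Every level used by the algorithm is at most $2J$, so Lemma 5 gives $\|\Pi_l\hat W_r\Pi_{l'}\|\lesssim n^2$ surely for these levels. There are $O(J^4)$ summands, so the loss is always $\lesssim n^7$. By Lemma 8, this event adds $O(1/n)$ to the mean square. ∎

### A.5 Proof of Theorem 3: Lower Bound

Fix a smooth nonconstant $u_0$ with compact support in the interior of $\mathcal X$, and put $g=\mathcal L_1u_0$. Any estimator $\tilde G$ yields $\hat u=\tilde Gg$, and
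$$\|\mathcal L_1^{\alpha/2}(\hat u-G_\rho g)\|_2\le\|\tilde G-G_\rho\|_{(\alpha)}\|g\|_2.$$
It suffices to bound the risk of $\hat u$ from below.

Near a point where $\nabla u_0\ne0$, the flow-box theorem gives coordinates $z$ on a small dyadic cube $Q$ in which $\nabla u_0\cdot\nabla v=\partial_1v$ for all $v$. Write $dx=\varpi(z)\,dz$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $\int(\partial_1\chi)^2=1$.

For large $j$, let $\mathcal Q_j$ be the set of dyadic subcubes of $Q$ of side $2^{-j}$, so that $|\mathcal Q_j|\asymp2^{jd}$. For $\iota\in\mathcal Q_j$ with lower corner $z_\iota$, set
$$v_\iota=2^{j(d/2-1)}\chi(2^j(z-z_\iota)),\qquad\psi_\iota=\partial_1v_\iota/\varpi,\qquad\ell_\iota(u)=\int u\,\mathcal L_1v_\iota\,dx.$$
Then
$$\int\psi_\iota\,dx=0,\quad\int\psi_\iota\nabla u_0\cdot\nabla v_\iota\,dx=1,\quad2^j\|v_\iota\|_2+\|Dv_\iota\|_2+\|\psi_\iota\|_2\lesssim1.\tag{6}$$
Within one level the supports are disjoint. So for $|\theta_\iota|\le1$, the sum $\sum_{\iota\in\mathcal Q_j}\theta_\iota\psi_\iota$ has supremum norm $\lesssim2^{jd/2}$ and $C^s$ norm $\lesssim2^{j(s+d/2)}$.

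**Lemma 12.** $\sum_j4^{-\kappa j}\sum_{\iota\in\mathcal Q_j}\ell_\iota(u)^2\lesssim\|\mathcal L_1^{\alpha/2}u\|_2^2$.

*Proof.* For finitely many coefficients $c_\iota$, let $V_j=\sum_{\iota\in\mathcal Q_j}c_\iota v_\iota$ and $b_j^2=\sum_{\iota\in\mathcal Q_j}c_\iota^2$. Disjointness gives $\|\mathcal L_1^{k/2}V_j\|_2\lesssim2^{j(k-1)}b_j$ for $k=0$ and $k=4$. By interpolation this holds for all $k\in[0,4]$. For $j\le l$,
$$2^{-\kappa(j+l)}\big|\langle\mathcal L_1^{(1+\kappa)/2}V_j,\mathcal L_1^{(1+\kappa)/2}V_l\rangle\big|\le2^{-\kappa(j+l)}\|\mathcal L_1^{1+\kappa/2}V_j\|_2\,\|\mathcal L_1^{\kappa/2}V_l\|_2\lesssim2^{j-l}b_jb_l.$$
Since $1+\kappa=2-\alpha$, summing gives $\|\mathcal L_1^{1-\alpha/2}\sum_j2^{-\kappa j}V_j\|_2^2\lesssim\sum_jb_j^2$. The lemma is the dual inequality. ∎

**Lemma 13.** *The minimax mean square risk is $\gtrsim\nu^2$.*

*Proof.* For a large constant $j_0$, let
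$$\rho_\theta=1+\sum_{j=j_0}^J\sum_{\iota\in\mathcal Q_j}\theta_\iota\psi_\iota,\qquad|\theta_\iota|\le c_0n^{-1/2}.$$
For small $c_0$ these densities lie in $\mathcal P_s$, and $\|\rho_\theta-1\|_\infty\lesssim h^s$. By the Lax–Milgram lemma, $u_\theta=G_{\rho_\theta}g$ is smooth in $\theta$ with values in $H^1$, and $\|D(u_\theta-u_0)\|_2\lesssim h^s$. Put $\tau_\iota=\|\psi_\iota D(u_\theta-u_0)\|_2$. Disjointness gives
$$\sum_{\iota\in\mathcal Q_j}\tau_\iota^2\lesssim2^{jd}h^{2s}.\tag{7}$$

The derivative $\dot u_\iota=\partial u_\theta/\partial\theta_\iota$ solves
$$\mathcal E_{\rho_\theta}(\dot u_\iota,v)=-\int\psi_\iota Du_\theta\cdot Dv\qquad\text{for all }v\in H^1.$$
So $\|D\dot u_\iota\|_2\lesssim1+\tau_\iota$. Taking $v=v_\iota$ and using (6),
$$\ell_\iota(\dot u_\iota)=\mathcal E_1(\dot u_\iota,v_\iota)=-1+O(2^{-j}+h^s+\tau_\iota).$$

Give the $\theta_\iota$ independent priors with density proportional to $\cos^2(\pi\sqrt n\,\theta_\iota/(2c_0))$, and include them in $\mathbb E$. For large $j_0$ and $n$, the last display and (7) give
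$$\sum_{\iota\in\mathcal Q_j}(\mathbb E\,\ell_\iota(\dot u_\iota))^2\gtrsim2^{jd}\qquad\text{for }j_0\le j\le J.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean square error of a scalar functional from below. The bound is its squared mean derivative, divided by the sum of the mean Fisher information of the sample and the information of the prior. For the parameter $\theta_\iota$, both informations are $O(n)$. Apply it conditionally on the other coordinates, then use Jensen's inequality:
$$\mathbb E\,\ell_\iota(\hat u-u_\theta)^2\gtrsim n^{-1}(\mathbb E\,\ell_\iota(\dot u_\iota))^2.$$
By Lemma 12, the Bayes risk is $\gtrsim n^{-1}\sum_{j=j_0}^J2^{j(d-2\kappa)}\gtrsim\nu^2$. ∎

The second bound uses random signs, following Ingster's method as in Birgé and Massart (1995).

**Lemma 14.** *For $s<1$, the minimax mean square risk is $\gtrsim n^{-8s/(4s+d)}$.*

*Proof.* Choose $\varepsilon=2^{-j}\asymp n^{-2/(4s+d)}$. For signs $\sigma\in\{\pm1\}^{\mathcal Q_j}$, set
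$$v=c_0\varepsilon^{s+d/2}\sum_\iota\sigma_\iota v_\iota,\qquad w_\sigma=\partial_1v/\varpi,\qquad\rho_\sigma=1+w_\sigma.$$
For small $c_0$, $\rho_\sigma\in\mathcal P_s$. Moreover $\|v\|_\infty\lesssim\varepsilon^{s+1}$ and $\|w_\sigma\|_\infty+\|Dv\|_\infty\lesssim\varepsilon^s$. By (6) and an integration by parts in $z_1$,
$$\int w_\sigma Du_0\cdot Dv=c_1\varepsilon^{2s}+O(\varepsilon^{2s+1}),\qquad\int w_\sigma|Du_0|^2=O(\varepsilon^{s+1}),$$
with $c_1>0$ independent of $\sigma$ and $n$.

Use the variational formula $\int g\,G_\rho g=\max_u\{2\int gu-\mathcal E_\rho(u,u)\}$ with $u=u_0-bv$. It gives
$$\int g\,(G_{\rho_\sigma}g-u_0)\ge-\int w_\sigma|Du_0|^2+2b\int w_\sigma Du_0\cdot Dv-b^2\mathcal E_{\rho_\sigma}(v,v).$$
For a small constant $b>0$ and large $n$, the right side is $\gtrsim\varepsilon^{2s}$, because $s<1$. So $\|G_{\rho_\sigma}g-u_0\|_2\ge c_2\varepsilon^{2s}$ for every $\sigma$.

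Let $\mathcal D$ be the chi-square divergence of the uniform mixture of the laws $\rho_\sigma^{\otimes n}$ from the uniform law. With independent sign vectors $\sigma,\sigma'$,
$$1+\mathcal D=\mathbb E\Big(1+\int w_\sigma w_{\sigma'}\Big)^n\le\prod_\iota\cosh\big(Cc_0^2n\varepsilon^{2s+d}\big)\le\exp\big(C'c_0^4n^2\varepsilon^{4s+d}\big)\le\tfrac54$$
for small $c_0$. Every test between these two laws therefore has error probabilities summing to at least $3/4$. Apply this to the test $\|\hat u-u_0\|_2\ge c_2\varepsilon^{2s}/2$. The worst-case mean square error of $\hat u$ in $L^2$, and hence in $H^\alpha$, is $\gtrsim\varepsilon^{4s}$. ∎

For $s\ge1$ we have $h^{2s(1+\gamma)}\le h^{s+\kappa}\lesssim\nu$, so Lemma 13 suffices. For $s<1$, combine Lemmas 13 and 14 with (2). This completes the proof of Theorem 3. ∎

### A.6 Proof of Corollary 4

Let $\rho'$ minimize $\|G_{\rho'}-\hat G\|$ over $\mathcal N$, and return the $k$-th eigenpair $(\lambda'_k,f'_k)$ of $\mathcal L_{\rho'}$. By (1), $G_\rho$ is Lipschitz in $\rho$ for the supremum norm. Hence
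$$\varepsilon:=\|G_{\rho'}-G_\rho\|\le2\|\hat G-G_\rho\|+C/n.$$
By Theorem 3, it suffices to bound both errors by $C\varepsilon$.

Put $\zeta=\rho'-\rho$. Since $G_\rho\rho=G_{\rho'}\rho'=1$, we have $G_\rho\zeta=(G_\rho-G_{\rho'})\rho'$. Therefore $|\int\zeta v|\lesssim\varepsilon\|\mathcal L_\rho v\|_2$ for $v$ in the domain of $\mathcal L_\rho$.

Let $f$ be a unit vector in the span of $f_1,\dots,f_k$. By the min–max principle $\lambda_k\lesssim1$, so Lemma 5 bounds $Df$ and $\mathcal L_\rho f$ uniformly. The product rule
$$\mathcal L_\rho(fu)=f\mathcal L_\rho u+u(\mathcal L_\rho f-f)-2\nabla f\cdot\nabla u$$
then gives $|\int\zeta fu|\lesssim\varepsilon\|\mathcal L_\rho u\|_2$ for all $u$ in the domain.

This has two consequences. First, the inner products of $L^2(\rho)$ and $L^2(\rho')$ agree up to $O(\varepsilon)$ on the span of $f_1,\dots,f_k$. Second, $\|G_\rho(\zeta f)\|_2\lesssim\varepsilon$, so
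$$\|\mathcal L_{\rho'}^{-1}f-\mathcal L_\rho^{-1}f\|_2=\|(G_{\rho'}-G_\rho)(\rho'f)+G_\rho(\zeta f)\|_2\lesssim\varepsilon.\tag{8}$$
The min–max principle now yields $1/\lambda'_k\ge1/\lambda_k-C\varepsilon$. Exchanging $\rho$ and $\rho'$ gives $|\lambda'_k-\lambda_k|\lesssim\varepsilon$, and likewise for the indices up to $k+1$.

Under the gap condition and for small $\varepsilon$, every $1/\lambda'_i$ with $i\ne k$ stays a fixed distance from $1/\lambda_k$. By (8) with $f=f_k$, the component of $f_k$ orthogonal to $f'_k$ in $L^2(\rho')$ is $O(\varepsilon)$. Since $\|f_k\|_{L^2(\rho')}=1+O(\varepsilon)$, we obtain $\min_\pm\|f'_k\pm f_k\|_2\lesssim\varepsilon$. When $\varepsilon$ is not small, this bound is trivial. ∎
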